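\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\labelenumi}{\theenumi}
\renewcommand{\theenumi}{{\rm (\roman{enumi})}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\EX}[1]{\ensuremath{(\mathrm{EX}_{#1})}}

\title{Pure Nash Equilibria beyond Matroids:\\ Exchange Axioms for Congestion Games with Complementarities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a congestion game with complementarities, a player chooses $r$ resources and pays a symmetric nondecreasing function $g$ of their costs.
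Takazawa proved that a pure Nash equilibrium exists if the strategy spaces are matroids, even when the cost of a resource is an arbitrary nondecreasing function of its set of users.
We ask which strategy spaces can replace matroids for a given $g$, and we answer this question for every continuous $g$.
The answer is an exchange condition determined by the order statistics on which $g$ depends.
If all players satisfy the condition, possibly with different functions, then a pure Nash equilibrium exists.
If $g$ is continuous and the condition fails, then one such player and some singleton players form a game with set-functional costs that has no pure Nash equilibrium.
Weighted costs suffice for this if $g$ depends on the largest cost, or if one bottleneck player is added.
For each $r\ge2$, exactly $2r-1$ classes of strategy spaces arise, and the class is that of matroids if and only if $g$ depends on both the largest and the second largest cost.
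\begin{description}
\item[Keywords] Congestion Game; Pure Nash Equilibrium; Aggregation Function; Exchange Axiom; Matroid
\end{description}
\end{abstract}

\section{Introduction}

In a congestion game, each player selects a set of resources, and a resource becomes more expensive as it attracts more users.
Rosenthal \cite{Ros73} showed that a pure Nash equilibrium exists when the cost of a resource depends on the number of its users and the players add up their costs.
Once the players have weights, existence depends on the strategy spaces.
For additive costs the boundary is known: matroids guarantee an equilibrium, and no other antichains do \cite{ARV09}.

Takazawa \cite{Tak24} extended the positive half of this statement to games in which the sum is replaced by a general \emph{aggregation function}.
The negative half cannot extend unchanged, because players who pay the maximum of their costs have an equilibrium on arbitrary strategy spaces \cite{HKM13}.
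Thus each aggregation function has a boundary of its own.
Where is it for a player who pays the median of her costs, or a mixture of the best and the worst?
This paper locates the boundary for every continuous, symmetric, and nondecreasing aggregation function, in the model with set-functional costs of \cite{Tak24}.

\subsection{Previous Work}

We group the related results by the ingredient of the game that they vary.

\subsubsection{Strategy Spaces and Cost Functions}

Ackermann, R\"oglin, and V\"ocking \cite{ARV09} proved that weighted matroid congestion games with additive costs have pure Nash equilibria, and that the matroid property is maximal in this respect.
Takazawa \cite{Tak19} carried the existence theorem over to \emph{set-functional costs}, which depend on the set of users of a resource.
Harks, Klimm, and Peis \cite{HKP18} treated a related model on polymatroids.
Harks and Klimm \cite{HK12} left the strategy spaces arbitrary and characterized the sets of continuous cost functions that guarantee equilibria in weighted games.
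A recent overview of existence results is given in \cite{SSZ26}.

\subsubsection{Aggregation Functions}

Kukushkin \cite{Kuk07} showed that, under regularity assumptions, only essentially additive aggregation guarantees equilibria in unweighted games on arbitrary strategy spaces.
Harks, Klimm, and M\"ohring \cite{HKM13} proved that bottleneck games with nondecreasing set-functional costs have strong equilibria.
Feldotto, Leder, and Skopalik \cite{FLS17,FLS18} introduced games with mixed objectives and games with complementarities.
In \cite{FLS17} they fixed the strategy spaces to be matroids and determined which aggregation functions guarantee equilibria in unweighted games.
The work closest to ours is that of Takazawa \cite{Tak24}, who proved existence in matroid games with both complementarities and set-functional costs.
To our knowledge, the strategy spaces permitted by a given aggregation function have been determined only for the sum and the maximum, up to monotone transformations.

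\subsection{Our Contribution}

Consider a player whose strategies all have size $r$ and whose aggregation function $g$ is symmetric and nondecreasing.
Let $d$ be the largest index below $r$ such that $g$ depends on the $d$th smallest cost, with $d=0$ if there is none.
We introduce an exchange axiom $\EX{d}$, which is void for $d=0$ and is the base exchange axiom of matroids for $d=r-1$.
If $g$ depends on the largest cost, we call the player \emph{admissible} when her strategy space satisfies $\EX{d}$.
Otherwise she only needs a subfamily, called a \emph{$d$-kernel}, that satisfies a relative form of the axiom.
For $r\ge 2$, some instances are as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Aggregation function & Admissible strategy spaces\\
\hline
$L^p$ norm ($1\le p<\infty$); sum of the $k\ge2$ largest costs & matroids\\
$\alpha\max+(1-\alpha)\min$ with $0<\alpha<1$ & those satisfying $\EX{1}$\\
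$j$th smallest cost with $j<r$ & those having a $j$-kernel\\
maximum & all\\
\hline
\end{tabular}
\end{center}

Our first theorem states that admissible players always have a pure Nash equilibrium under nondecreasing set-functional costs (Theorem~\ref{THMexist}).
It contains the existence theorems for matroid games and for bottleneck games, and it allows both kinds of players in one game.
It also covers new strategy spaces, such as the feasible bases of a linear program with a bounded feasible region for a player who mixes her best and worst costs (Corollary~\ref{CORgeom}).

Our main technical result is the converse for continuous $g$ (Theorem~\ref{THMconverse}).
A single inadmissible player among singleton players can destroy all pure Nash equilibria under set-functional costs.
The same can be done with weights if $g$ depends on the largest cost, or if one bottleneck player is present.
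Continuity cannot be omitted from the converse (Remark~\ref{REMcont}).

\subsection{Organization of the Paper}

Section~\ref{SECpre} fixes the model and recalls the known theorems.
Section~\ref{SECmain} defines admissibility, states our results, and proves existence.
Section~\ref{SECconverse} constructs the games without equilibria, and Section~\ref{SECconcl} lists the remaining questions.

\section{Preliminaries}
\label{SECpre}

We write $S+e$ for $S\cup\{e\}$ and $S-f$ for $S\setminus\{f\}$.
Vectors are compared coordinatewise, and $x\in\RR_+^r$ is \emph{sorted} if $x_1\le\dots\le x_r$.

\subsection{Matroids}

A \emph{strategy space of rank $r\ge1$} is a nonempty family $\cS$ of $r$-element subsets of a finite set.
It is the base family of a matroid, or a \emph{matroid} for short, if and only if the following holds (see \cite[Chapter 39]{Sch03}).
\begin{description}
\item[(EX)] For $S,T\in\cS$ and $e\in T\setminus S$, some $f\in S\setminus T$ satisfies $S+e-f\in\cS$.
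\end{description}

\subsection{Congestion Games with Set-Functional Costs and Complementarities}

Throughout, an \emph{aggregation function} is a symmetric nondecreasing function $g\colon\RR_+^r\to\RR$.
A \emph{type} of rank $r$ is a pair $(\cS,g)$ of a strategy space of rank $r$ and such a function.
For a vector $p$ indexed by the resources, let $p[S]$ be the sorted vector of the values $p_e$ with $e\in S$.
A strategy $S\in\cS$ is \emph{optimal for $p$} if it minimizes $g(p[S])$ over $\cS$.

A game consists of a finite set $N$ of players, a finite set $E$ of resources, a type $(\cS_i,g_i)$ with $\cS_i\subseteq2^E$ for each $i\in N$, and a cost function $c_e\colon2^N\to\RR_+$ for each $e\in E$.
We always assume that $c_e(X)\le c_e(Y)$ for $X\subseteq Y$.
Different players may have different ranks.
The game is \emph{weighted} if the players have positive weights and each $c_e(X)$ is a nondecreasing function of the total weight of $X$.

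For a strategy profile $\bS=(S_i)_{i\in N}$, let $N_e(\bS)=\{i\in N\mid e\in S_i\}$.
The \emph{price} of $e$ for player $i$ is
\[
p_e=c_e(N_e(\bS)\cup\{i\}),
\]
and her cost is $g_i(p[S_i])$.
Her prices depend only on the strategies $\bS_{-i}$ of the other players, so her best responses are the strategies optimal for $p$.
A \emph{pure Nash equilibrium} is a profile in which every player uses a best response.

A \emph{matroid player} has a matroid as her strategy space, and a \emph{bottleneck player} has $g=\max$.
A \emph{singleton player} has rank one and pays the cost of her resource.
The next three theorems are recalled for comparison and are not used in our proofs.

\begin{theorem}[\cite{Tak24}]
\label{THMtak}
A game of matroid players with a common rank and a common aggregation function has a pure Nash equilibrium.
\end{theorem}

\begin{theorem}[\cite{HKM13}]
\label{THMhkm}
A game of bottleneck players has a pure Nash equilibrium.
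\end{theorem}

\begin{theorem}[\cite{ARV09}]
\label{THMarv}
If a nonempty antichain $\cS$ is not a matroid, then some weighted game with additive costs, in which all strategy spaces are isomorphic to $\cS$, has no pure Nash equilibrium.
\end{theorem}

In \cite{Tak24}, Theorem~\ref{THMtak} is stated for \emph{weakly monotone} functions, which are nondecreasing with respect to some total preorder on the costs.
That version reduces to the present one when each of the finitely many cost values is replaced by its rank in the preorder.

\section{Exchange Axioms for Congestion Games with Complementarities}
\label{SECmain}

\subsection{Our Axioms}

We first extract from an aggregation function the information that will matter.

\begin{definition}
A position $j\in\{1,\dots,r\}$ is \emph{essential} for $g$ if $g(x)\ne g(y)$ for some sorted vectors $x,y$ that differ only in position $j$.
The \emph{depth} $d(g)$ is the largest essential position smaller than $r$, or $0$ if there is none.
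\end{definition}

For example, an \emph{ordered weighted sum} is given on sorted vectors by $g(x)=\sum_j\lambda_jx_j$ with $\lambda\in\RR_+^r$.
Its essential positions are those with $\lambda_j>0$.

Our axiom excuses a failure of (EX) when the entering element has enough other ways to enter.

\begin{definition}
\label{DEFkernel}
Let $\cS$ have rank $r$, and let $0\le d\le r-1$.
A nonempty subfamily $\cK\subseteq\cS$ is a \emph{$d$-kernel} of $\cS$ if, for all $S\in\cK$, $T\in\cS$, and $e\in T\setminus S$, the set
\[
F=\{f\in S\mid S+e-f\in\cK\}
\]
satisfies $F\not\subseteq T$ or $|F|\ge d$.
We say that $\cS$ \emph{satisfies $\EX{d}$} if it is a $d$-kernel of itself.
\end{definition}

These conditions become stronger as $d$ grows.
Axiom $\EX{0}$ is void.
Axiom $\EX{1}$ says that $F\neq\emptyset$; pivoting properties of this kind were studied abstractly by Todd \cite{Tod74}.
Axiom $\EX{r-1}$ is equivalent to (EX).
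Indeed, if $\cK=\cS$, $F\subseteq T$, and $|F|\ge r-1$, then $T=S+e-f$ for some $f\in S\setminus T$, which gives the contradiction $f\in F\setminus T$.

\begin{definition}
A type $(\cS,g)$ of rank $r$ is \emph{admissible} if
\begin{itemize}
\item position $r$ is essential and $\cS$ satisfies $\EX{d(g)}$, or
\item position $r$ is not essential and $\cS$ has a $d(g)$-kernel.
\end{itemize}
\end{definition}

For a given $d$, both conditions on $\cS$ can be tested in polynomial time from a list of its members.
To look for a kernel, start with $\cK=\cS$ and repeatedly delete a member $S$ that violates Definition~\ref{DEFkernel}.
Since $F$ can only shrink when $\cK$ shrinks, no member of a $d$-kernel is ever deleted.

The following examples separate the conditions.

\begin{example}
\label{EXcycle}
For $0\le d\le r-2$, there is a strategy space of rank $r$ that satisfies $\EX{d}$ and has no $(d+1)$-kernel.
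Take the complements in $\ZZ_{d+4}$ of the pairs of nonconsecutive elements.
If $S$ is the complement of $\{e,v\}$, then $S+e-f$ is a member exactly for the $d$ elements $f\in S\setminus\{v-1,v+1\}$.
This proves $\EX{d}$.
These $d$ elements and $e$ all lie in the member $T=\ZZ_{d+4}\setminus\{v-1,v+1\}$, so $S$ belongs to no $(d+1)$-kernel.
To reach rank $r$, add the same $r-d-2$ new elements to every member, which changes none of the sets $F$.
\end{example}

\begin{example}
\label{EXstar}
For $r\ge2$, there is a strategy space of rank $r$ that has an $(r-1)$-kernel and violates $\EX{1}$.
Let $|Z|=r$, and let $a,e$ be two further elements.
Let $\cK$ consist of the $r$-subsets of $Z+a+e$ that contain $a$, and let $\cS=\cK\cup\{Z\}$.
For $S\in\cK$ we always have $F=S-a$, so $\cK$ is an $(r-1)$-kernel.
On the other hand, no set $Z+e-f$ with $f\in Z$ is in $\cS$.
\end{example}

\subsection{Main Theorems}

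Matroid players and bottleneck players are admissible.
Hence our first theorem extends Theorems~\ref{THMtak} and~\ref{THMhkm}.
It needs no continuity.

\begin{theorem}
\label{THMexist}
A game in which every player has an admissible type has a pure Nash equilibrium.
Moreover, from every profile, some finite sequence of strictly improving best responses reaches one.
\end{theorem}

\begin{theorem}
\label{THMconverse}
Let $(\cS,g)$ be an inadmissible type of rank $r$ with $g$ continuous.
Then there is a game without a pure Nash equilibrium of each of the following kinds.
\begin{enumerate}
\item\label{ENUset}
A game with set-functional costs, consisting of one player of type $(\cS,g)$ and singleton players.
\item\label{ENUbot}
A weighted game consisting of one player of type $(\cS,g)$, one bottleneck player, and singleton players.
\item\label{ENUw}
If position $r$ is essential: a weighted game consisting of one player of type $(\cS,g)$ and singleton players with two strategies each.
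\item\label{ENUiso}
If $g(0,\dots,0,t)$ is strictly increasing in $t$: a weighted game in which all players use $g$ and all strategy spaces are isomorphic to $\cS$.
\end{enumerate}
\end{theorem}

For strategies of equal size, part~\ref{ENUiso} extends Theorem~\ref{THMarv}.
We derive three corollaries before turning to the proofs.
The first answers the question of the introduction.

\begin{corollary}
\label{CORiff}
Let $(\cS,g)$ be a type of rank $r$ with $g$ continuous.
Every game with set-functional costs that consists of one player of this type and matroid players has a pure Nash equilibrium if and only if the type is admissible.
If $g$ is strictly increasing in each coordinate or is a nonzero ordered weighted sum, this remains true when the matroid players must have rank $r$ and use $g$, as in \cite{Tak24}.
\end{corollary}

\begin{proof}
The first statement follows from Theorems~\ref{THMexist} and~\ref{THMconverse}\ref{ENUset}.
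For the second, let $B$ bound the costs in the game of Theorem~\ref{THMconverse}\ref{ENUset}.
There is $v\in\RR_+^{r-1}$ such that $g(v,\cdot)$ is strictly increasing on $[0,B]$: for an ordered weighted sum with $\lambda_j>0$, take $j-1$ entries $0$ and $r-j$ entries $B$.
Give each singleton player $r-1$ private resources with the constant costs $v$, add them to all her strategies, and let her use $g$.
She becomes a matroid player of rank $r$ with unchanged preferences.
\end{proof}

\begin{corollary}
\label{CORclasses}
Let $r\ge2$.
For a continuous aggregation function $g$ on $\RR_+^r$, let $\mathfrak{C}(g)$ be the class of all $\cS$ such that $(\cS,g)$ is admissible.
\begin{enumerate}
\item Exactly $2r-1$ different classes $\mathfrak{C}(g)$ occur.
\item $\mathfrak{C}(g)$ is the class of matroids of rank $r$ if and only if positions $r-1$ and $r$ are both essential.
It contains all strategy spaces of rank $r$ if and only if $g$ is a function of the maximum alone.
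\item If $g$ is quasiconvex, for instance a symmetric norm, then one of these two extreme cases occurs.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\mathfrak{A}_d$ be the class satisfying $\EX{d}$, and let $\mathfrak{B}_d\supseteq\mathfrak{A}_d$ be the class having a $d$-kernel.
Both shrink as $d$ grows, $\mathfrak{A}_0=\mathfrak{B}_0$ contains everything, and $\mathfrak{A}_{r-1}$ is the class of matroids.
Example~\ref{EXcycle} shows that classes with different indices differ, and Example~\ref{EXstar} shows that $\mathfrak{A}_d\ne\mathfrak{B}_d$ for $d\ge1$.
The functions given on sorted vectors by $x_r$, $x_d+x_r$, and $x_d$ realize all of these classes.
By Lemma~\ref{LEMessential} below, $d(g)=0$ means that $g$ is a function of the maximum.
This proves (i) and (ii).

If $g$ is quasiconvex, then by symmetry, replacing some coordinates by their average does not increase $g$.
Suppose that position $r-1$ is not essential.
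Fix $s$, and let $t\in[0,s]$ be largest with $g(t,\dots,t,s)=g(0,\dots,0,s)$.
Raising coordinate $r-1$ to $s$ and then averaging the first $r-1$ coordinates does not increase $g$, so maximality forces $t=s$.
Hence $g$ is a function of the maximum.
If position $r$ is not essential, the same argument with $g(t,\dots,t)$ and all $r$ coordinates shows that $g$ is constant.
\end{proof}

\begin{corollary}
\label{CORgeom}
A game has a pure Nash equilibrium if each player is a matroid player, a bottleneck player, or of one of the following types $(\cS,g)$.
\begin{enumerate}
\item The function $g$ depends only on the minimum and the maximum, and $\cS$ is the family of feasible bases of a nonempty bounded polyhedron $\{x\ge0\mid Ax=\beta\}$, where $A$ has full row rank $r\ge2$.
\item The space $\cS$ consists of the $r$-subsets of a finite set in $\RR^m$ whose convex hull contains the origin, where $1\le m<r$ and $d(g)\le r-m$.
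\end{enumerate}
\end{corollary}

\begin{proof}
In (i) we have $d(g)\le1$.
Since the polyhedron is bounded, the ratio test of the simplex method finds a leaving column for every entering column, which is $\EX{1}$.

In (ii), let $S\in\cS$ and $e\notin S$.
There is $C\subseteq S$ with $|C|\le m$ and $0\in\operatorname{conv}(C+e)$.
This is trivial for $e=0$.
Otherwise, take the largest $t\ge0$ with $-te\in\operatorname{conv}S$, and apply Carath\'eodory's theorem in a supporting hyperplane at $-te$.
Then $F\supseteq S\setminus C$, which gives $\EX{r-m}$.
\end{proof}

For example, a player who must surround her location in the plane by $r\ge3$ stations is admissible whenever her aggregation function ignores the second largest cost.
The triangles of a regular pentagon that contain its center are an instance of both (i) and (ii).
They form the family of Example~\ref{EXcycle} with $d=1$ and $r=3$, which is not a matroid.

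\subsection{Pure Nash Equilibria in Games with Admissible Players}

We prepare one lemma on aggregation functions and one on kernels.

\begin{lemma}
\label{LEMessential}
If sorted vectors $x,y$ satisfy $x_j\le y_j$ at every essential position $j$, then $g(x)\le g(y)$.
\end{lemma}

\begin{proof}
The coordinatewise maximum $z$ of $x$ and $y$ is sorted, and $g(x)\le g(z)$.
Transform $y$ into $z$ by raising its coordinates in the order $r,r-1,\dots,1$.
Every intermediate vector is sorted, and only inessential positions change.
Thus $g(z)=g(y)$.
\end{proof}

A \emph{face} of $\cS$ is a subset of a member of $\cS$.
For $\cK\subseteq\cS$, a face $I$ is \emph{completable in $\cK$} if, for every $S\in\cK$, there is $U\in\cK$ with $I\subseteq U\subseteq I\cup S$.

\begin{lemma}
\label{LEMcomplete}
For a nonempty $\cK\subseteq\cS$ and $0\le d\le r-1$, the following are equivalent.
\begin{enumerate}
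\item $\cK$ is a $d$-kernel of $\cS$.
\item Every face of $\cS$ of size at most $d$ is completable in $\cK$.
\item Every face of $\cS$ of size exactly $d$ is completable in $\cK$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i)$\Rightarrow$(ii).
Let $I\subseteq T\in\cS$ with $|I|\le d$, and let $S\in\cK$.
We use induction on $|I\setminus S|$, taking $U=S$ if $I\subseteq S$.
Otherwise choose $e\in I\setminus S$.
The corresponding set $F$ satisfies $F\not\subseteq T$ or $|F|\ge d>|I\cap S|$, so there is $f\in F\setminus I$.
Apply the induction hypothesis to $S+e-f\in\cK$, which is contained in $I\cup S$.

(ii)$\Rightarrow$(i).
Suppose that $S,T,e$ give $F\subseteq T$ and $|F|<d$.
Then $F+e$ is a face of size at most $d$, so some $U\in\cK$ satisfies $F+e\subseteq U\subseteq S+e$.
Write $U=S+e-f$ with $f\in S$.
Then $f\in F\subseteq U$, a contradiction.

(ii)$\Rightarrow$(iii) is trivial.
For (iii)$\Rightarrow$(ii), suppose that all faces of size $j$ are completable, where $1\le j\le d$.
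Let $I$ be a face of size $j-1$, and let $S\in\cK$.
Extend $I$ to a face $I+e$ of size $j$, and take $U\in\cK$ with $I+e\subseteq U\subseteq(I+e)\cup S$.
Since $j<r$, there is $f\in U\setminus(I+e)$, and $f\in S$.
Completing the face $I+f$ from $S$ gives a member of $\cK$ between $I$ and $I\cup S$.
Downward induction on $j$ finishes the proof.
\end{proof}

Now consider a game of admissible players.
Fix a $d(g_i)$-kernel $\cK_i$ for each player $i$, taking $\cK_i=\cS_i$ if her last position is essential.
We use a numerical form of the lexicographic potential of \cite{EKM03,FPT04,ARV09,Tak24}.
Number the pairs $(e,X)\in E\times2^N$ by distinct positive integers $\rho(e,X)$ in nondecreasing order of $c_e(X)$, breaking ties first by $|X|$ and then arbitrarily.
In particular, $\rho(e,X)<\rho(e,Y)$ for $X\subsetneq Y$.
Define
\[
\Phi(\bS)=\sum_{e\in E}2^{\rho(e,N_e(\bS))}.
\]
The next lemma plays the role that Gale's theorem \cite{Gal68} on coordinatewise optimal bases plays for matroids.

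\begin{lemma}
\label{LEMbest}
Fix a player $i$ and the strategies $\bS_{-i}$.
If $S$ minimizes $\Phi(\bS_{-i},\cdot)$ over $\cK_i$, then $S$ is a best response in the whole of $\cS_i$.
\end{lemma}

\begin{proof}
Let $r$ be the rank and $p$ the price vector of $i$, and put $L_t=\{e\in E\mid p_e\le t\}$.
We first show that
\begin{equation}
\label{EQminimal}
U\in\cK_i\ \text{ and }\ U\setminus L_t\subseteq S\setminus L_t
\quad\text{imply}\quad U\setminus L_t=S\setminus L_t .
\end{equation}
Suppose that the inclusion is strict.
Let $e^*$ maximize $\pi_e=\rho(e,N_e(\bS)\cup\{i\})$ over $e\in S\triangle U$.
The set $S\triangle U$ has elements outside $L_t$, and all of them lie in $S$.
Hence $e^*\in S\setminus U$.
A switch from $S$ to $U$ changes only the terms of $\Phi$ indexed by $S\triangle U$.
Before the switch, one of these terms is $2^{\pi_{e^*}}$.
After it, their exponents are distinct and smaller than $\pi_{e^*}$.
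So $\Phi$ decreases, a contradiction.

Let $T\in\cS_i$ and $1\le j\le d(g_i)$.
Let $I$ consist of $j$ cheapest elements of $T$, and put $t=p[T]_j$.
Lemma~\ref{LEMcomplete} gives $U\in\cK_i$ with $I\subseteq U\subseteq I\cup S$.
Since $I\subseteq L_t$, \eqref{EQminimal} yields $|S\cap L_t|=|U\cap L_t|\ge j$, that is, $p[S]_j\le p[T]_j$.
If position $r$ is essential, then $T\in\cK_i$, and \eqref{EQminimal} with $U=T$ and $t=p[T]_r$ yields $p[S]_r\le p[T]_r$.
By Lemma~\ref{LEMessential}, $g_i(p[S])\le g_i(p[T])$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THMexist}]
While some player $i$ is not using a best response, let her switch to a minimizer of $\Phi(\bS_{-i},\cdot)$ over $\cK_i$.
By Lemma~\ref{LEMbest}, this is a strictly improving best response.
Each player moves from outside her kernel at most once.
Every other move strictly decreases $\Phi$, because the old strategy was not a best response and hence not a minimizer.
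Therefore the process stops, and it stops at a pure Nash equilibrium.
\end{proof}

\section{Games without Pure Nash Equilibria}
\label{SECconverse}

This section proves Theorem~\ref{THMconverse}.
Fix an inadmissible type $(\cS,g)$ of rank $r$ with $g$ continuous.
Let $E_0$ be the union of the members of $\cS$, and let $d=d(g)$.
Types of depth $0$ are admissible, so $1\le d\le r-1$.

We first find a rule that answers each strategy with prices for which that strategy is not optimal.
We then design opponents who carry out the rule in their own interest.

\subsection{Traps}

\begin{definition}
A \emph{trap} consists of a number $b>0$, sets $D_1,\dots,D_q\subseteq E_0$, and vectors $p^1,\dots,p^q\in[0,b]^{E_0}$ with the following properties.
\begin{description}
\item[(T1)] $p^k_e=b$ for all $k$ and all $e\in D_k$.
\item[(T2)] Every $R\in\cS$ is disjoint from some $D_k$. If $\kappa(R)$ denotes the least such $k$, then $R$ is not optimal for $p^{\kappa(R)}$.
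\end{description}
\end{definition}

The prices of a trap come from the next lemma.
Its point is that one value $b$ serves in both inequalities.

\begin{lemma}
\label{LEMwitness}
There are $b>0$ and $0\le x_1\le\dots\le x_d\le b$ with
\begin{equation}
\label{EQw1}
g(x_1,\dots,x_d,b,\dots,b)<g(x_1,\dots,x_{d-1},b,b,\dots,b).
\end{equation}
If position $r$ is essential, they can be chosen so that, in addition, some sorted $z\in[0,b]^r$ satisfies
\begin{equation}
\label{EQw2}
g(z)<g(z_1,\dots,z_{r-1},b).
\end{equation}
\end{lemma}

\begin{proof}
Take sorted vectors $x,x'$ that differ only in position $d$ and satisfy $g(x)<g(x')$.
Put $b_0=x_r=x'_r$, so that $b_0\ge x'_d>x_d\ge0$.
Define
\[
h(t)=g(x_1,\dots,x_d,t,\dots,t)\quad(t\ge b_0),\qquad
\Gamma=g(x_1,\dots,x_{d-1},b_0,\dots,b_0).
\]
Positions $d+1,\dots,r-1$ are inessential, so Lemma~\ref{LEMessential} gives $h(b_0)=g(x)<g(x')\le\Gamma$.
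Inequality \eqref{EQw1} holds for every $b\ge b_0$ with $h(b)<\Gamma$, and in particular for $b=b_0$.

Let position $r$ be essential.
Then some sorted $z$ satisfies \eqref{EQw2} for all large $b$.
If $h$ is constant, any large $b$ therefore works.
Otherwise, continuity gives $b>b_0$ with $h(b_0)<h(b)<\Gamma$, and we take $z=(x_1,\dots,x_d,b_0,\dots,b_0)$.
By Lemma~\ref{LEMessential}, the two sides of \eqref{EQw2} are $h(b_0)$ and $h(b)$.
\end{proof}

\begin{lemma}
\label{LEMtrap}
A trap exists.
If position $r$ is essential, there is one with $q=2$, $D_2=\emptyset$, and $p^2_e=b$ for all $e\in D_1$.
\end{lemma}

\begin{proof}
Take $b$ and $x$, and $z$ where applicable, from Lemma~\ref{LEMwitness}.
For a face $I$ of size $d$, let $p^I$ assign $x_1,\dots,x_d$ to the elements of $I$ and $b$ to all other elements.
A strategy containing $I$ exists, and its cost under $p^I$ is the left side of \eqref{EQw1}.
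If $I\not\subseteq R$, then $p^I[R]\ge(x_1,\dots,x_{d-1},b,\dots,b)$.
Hence
\begin{equation}
\label{EQface}
\text{a strategy that does not contain $I$ is not optimal for $p^I$.}
\end{equation}

Suppose first that position $r$ is not essential, so that $\cS$ has no $d$-kernel.
Put $\cK_1=\cS$.
As long as $\cK_k\ne\emptyset$, Lemma~\ref{LEMcomplete} gives a face $I_k$ of size $d$ and a member $S_k\in\cK_k$ such that no member of $\cK_k$ lies between $I_k$ and $I_k\cup S_k$.
Define
\[
D_k=E_0\setminus(I_k\cup S_k),\qquad p^k=p^{I_k},\qquad
\cK_{k+1}=\{R\in\cK_k\mid R\cap D_k\ne\emptyset\}.
\]
Since $S_k\notin\cK_{k+1}$, we reach $\cK_{q+1}=\emptyset$ for some $q$.
Property (T1) is clear.
For $R\in\cS$ and $k=\kappa(R)$, we have $R\in\cK_k$ and $R\subseteq I_k\cup S_k$.
Thus $I_k\not\subseteq R$, and \eqref{EQface} gives (T2).

If position $r$ is essential, then $\cS$ violates $\EX{d}$.
So the first step above is still possible, and it handles all $R$ with $\kappa(R)=1$.
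Let $D_2=\emptyset$, and let $p^2$ assign $z_1,\dots,z_r$ to the elements of $S_1$ and $b$ to all other elements.
If $\kappa(R)=2$, then $R\ne S_1$, and so $p^2[R]\ge(z_1,\dots,z_{r-1},b)$.
By \eqref{EQw2}, $S_1$ is strictly better than $R$ under $p^2$.
\end{proof}

Fix a trap as in Lemma~\ref{LEMtrap}, of the special form if position $r$ is essential.
The non-optimality in (T2) is witnessed by finitely many strict inequalities.
By continuity, we may therefore raise the zero entries of the vectors $p^k$ slightly and assume that all entries are positive.
We then choose $\delta>0$ so small that
\begin{equation}
\label{EQdelta}
(q+6)\delta\le p^k_e\le b\qquad\text{for all $k$ and $e$,}
\end{equation}
and that, for every $R\in\cS$,
\begin{equation}
\label{EQrobust}
\text{$R$ is not optimal for any $p$ with }\|p-p^{\kappa(R)}\|_\infty\le(q+2)\delta .
\end{equation}

In each game below, player $0$ has type $(\cS,g)$.
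We assume that a pure Nash equilibrium is given, denote the strategy of player $0$ by $R$, and put $\kappa=\kappa(R)$.
We then show that her prices contradict \eqref{EQrobust}.
The other players act as logic gates, a technique familiar from hardness proofs such as \cite{SV08}.

\subsection{Weighted Games}

The basic mechanism has a \emph{leader}, who selects the index $\kappa$, and \emph{loaders}, whom she pushes onto $E_0$ to produce the prices $p^\kappa$.

\begin{proof}[Proof of Theorem~\ref{THMconverse}\ref{ENUbot}]
Add resources $y_1,\dots,y_q$.
For each $k$ and each $e\in E_0$, a singleton loader $a_{k,e}$ of weight $p^k_e$ chooses between $e$ and $y_k$.
Let $M$ exceed the total weight of the loaders.
Player $0$ has weight $2M$.
The leader is a bottleneck player of weight $M$ with the strategies $D_k+y_k$, padded to equal size by private resources of cost $0$.
As functions of the load $w$, the costs of $e\in E_0$ and of $y_k$ are
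\[
c_e(w)=\begin{cases}\min\{b,\max\{2\delta,w-2M\}\}&(w<3M),\\ b+(q+1)\delta&(w\ge3M),\end{cases}
\qquad
c_{y_k}(w)=\begin{cases}\delta&(w<M),\\ b+k\delta&(w\ge M).\end{cases}
\]

The load of $e$ reaches $3M$ exactly when both player $0$ and the leader use it.
So the $k$th strategy of the leader costs $b+k\delta$ if $R\cap D_k=\emptyset$, and $b+(q+1)\delta$ otherwise.
Hence she plays $D_\kappa+y_\kappa$.

For $k\ne\kappa$, the loader $a_{k,e}$ pays $\delta$ on $y_k$ and at least $2\delta$ on $e$, so she uses $y_k$.
The loader $a_{\kappa,e}$ pays more than $b$ on $y_\kappa$, and at most $b$ on $e$ because $R\cap D_\kappa=\emptyset$.
So she uses $e$.
The price of $e$ for player $0$ is thus $p^\kappa_e$ for $e\notin D_\kappa$, and $b+(q+1)\delta$ for $e\in D_\kappa$.
By (T1), this contradicts \eqref{EQrobust}.
\end{proof}

To make the leader a singleton player, we let \emph{guards} watch the sets $D_k$ for her.

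\begin{proof}[Proof of Theorem~\ref{THMconverse}\ref{ENUw}]
Here $q=2$, $D_2=\emptyset$, and $p^1_e=p^2_e=b$ for $e\in D_1$.
Add resources $y_1,y_2$, and put $M=|E_0|+1$ and $W=M^2$.
Player $0$ has weight $W$.
The leader has weight $W$ and chooses between $y_1$ and $y_2$.
For each $e\in D_1$, a guard of weight $M$ chooses between $e$ and $y_1$.
For each $e\in E_0\setminus D_1$, a loader of weight $1$ chooses between $e$ and $y_{k(e)}$, where $k(e)\in\{1,2\}$ maximizes $p^k_e$.
The costs at load $w$ are as follows, and they are nondecreasing by \eqref{EQdelta}.
\[
\begin{array}{l|cccc}
 & w<W & w=W & W<w<W+M & w\ge W+M\\ \hline
e\in D_1 & 0 & b & b+4\delta & b+4\delta\\
e\in E_0\setminus D_1 & 2\delta & \min\{p^1_e,p^2_e\} & \max\{p^1_e,p^2_e\} & \max\{p^1_e,p^2_e\}\\
y_k & \delta & b+k\delta & b+k\delta & b+3\delta
\end{array}
\]
The loaders weigh less than $M$ in total, and the guards and loaders together weigh less than $W$.

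The guard of $e$ pays between $\delta$ and $b+3\delta$ on $y_1$.
On $e$ she pays $b+4\delta$ if $e\in R$, and $0$ otherwise.
Hence $y_1$ carries a guard exactly when $R\cap D_1\ne\emptyset$.
The leader pays $b+2\delta$ on $y_2$, while on $y_1$ she pays $b+3\delta$ with a guard and $b+\delta$ without one.
So she uses $y_\kappa$.

The loader of $e$ pays between $2\delta$ and $b$ on $e$.
On $y_{k(e)}$ she pays more than $b$ if the leader is there, and $\delta$ otherwise.
So she uses $e$ exactly when $k(e)=\kappa$.
The price of $e$ for player $0$ is thus $p^\kappa_e$ for $e\notin D_1$, and $b$ or $b+4\delta$ for $e\in D_1$.
This contradicts \eqref{EQrobust}.
\end{proof}

The next proof restricts a strategy space by free and expensive private resources, following an idea of \cite{ARV09}.

\begin{proof}[Proof of Theorem~\ref{THMconverse}\ref{ENUiso}]
Put $\varphi(t)=g(0,\dots,0,t)$.
Since $\varphi$ is strictly increasing, position $r$ is essential and the game of part~\ref{ENUw} is available.
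The bounds in its proof show that the two prices of each singleton player are different, whichever of the eligible players use her two resources.

An inadmissible strategy space has at least two members.
Choose distinct $S,T\in\cS$ with $|S\cup T|$ minimum, and choose $e\in S\setminus T$ and $f\in T\setminus S$.
Every member $U\subseteq S\cup T$ contains $e$ or $f$, since otherwise $U\neq S$ and $|U\cup S|<|S\cup T|$.

Replace each singleton player by a player of the same weight who uses $g$ on a copy of $\cS$.
In this copy, $e$ and $f$ are her two former resources, and all other elements are private.
The private elements in $S\cup T$ cost $0$, and the remaining ones have a constant cost larger than all other costs.
If her prices satisfy $p_e<p_f$, then $S$ costs $\varphi(p_e)$, whereas a strategy containing $f$ or an element outside $S\cup T$ costs at least $\varphi(p_f)$.
So each of her best responses contains $e$ and avoids $f$.
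The case $p_f<p_e$ is symmetric.
An equilibrium of the new game would therefore induce one of the game in part~\ref{ENUw}, which has none.
\end{proof}

\subsection{Singleton Opponents with Set-Functional Costs}

A guard who watches $e$ raises the price of $e$ for player $0$ above $b$.
This was harmless in part~\ref{ENUw}, where both price vectors equal $b$ on $D_1$.
In a general trap, an element of $D_k$ may have to be cheap under $p^\kappa$, so all guards with $k\ne\kappa$ must withdraw.
We therefore compute $\kappa$ twice.
A first computation, at costs of order $\delta$, leaves the prices of player $0$ undisturbed and tells the guards where to stand.
A second computation, at costs slightly above $b$, is able to move the loaders.

\begin{proof}[Proof of Theorem~\ref{THMconverse}\ref{ENUset}]
Add resources $u_1,\dots,u_q,y_1,\dots,y_q$ and the following singleton players.
\begin{itemize}
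\item For each $k$ and each $e\in D_k$, a \emph{scout} chooses between $e$ and $u_k$.
\item The \emph{pilot} chooses among $u_1,\dots,u_q$.
\item For each $k$, the \emph{$k$th relay} chooses between $u_k$ and $y_k$.
\item The \emph{leader} chooses among $y_1,\dots,y_q$.
\item For each $k$ and each $e\in E_0$, the \emph{loader} $a_{k,e}$ chooses between $e$ and $y_k$. She is also called a \emph{guard} if $e\in D_k$.
\end{itemize}
For a set $X$ of players and $e\in E_0$, define
\begin{align*}
c_e(X)&=\begin{cases}
2\delta&\text{if $0\notin X$},\\
\max\bigl(\{(q+6)\delta\}\cup\{p^k_e\mid a_{k,e}\in X\}\bigr)&\text{if $X$ contains $0$ and no guard},\\
b+(q+2)\delta&\text{if $X$ contains $0$ and a guard},
\end{cases}\\
c_{u_k}(X)&=\begin{cases}
3\delta&\text{if $X$ does not contain the pilot},\\
(k+4)\delta&\text{if $X$ contains the pilot and no scout},\\
(q+5)\delta&\text{if $X$ contains the pilot and a scout},
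\end{cases}\\
c_{y_k}(X)&=\begin{cases}
\delta&\text{if $X$ contains neither the leader nor the $k$th relay},\\
4\delta&\text{if $X$ contains the $k$th relay but not the leader},\\
b+k\delta&\text{if $X$ contains the leader and no guard},\\
b+(q+1)\delta&\text{if $X$ contains the leader and a guard}.
\end{cases}
\end{align*}
These functions are nondecreasing by \eqref{EQdelta}.
We analyze the equilibrium in four steps.

\emph{Step 1: the pilot uses $u_\kappa$.}
The scout of $(k,e)$ pays between $3\delta$ and $(q+5)\delta$ on $u_k$.
On $e$ she pays $2\delta$ if $e\notin R$, and at least $(q+6)\delta$ if $e\in R$.
Hence $u_k$ carries a scout exactly when $R\cap D_k\ne\emptyset$.
The unique best response of the pilot is then $u_\kappa$.

\emph{Step 2: for $k\ne\kappa$ the $k$th relay uses $u_k$, and $y_\kappa$ carries its relay or the leader.}
For $k\ne\kappa$, the relay pays $3\delta$ on $u_k$ and at least $4\delta$ on $y_k$.
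If $y_\kappa$ carried neither its relay nor the leader, that relay could lower her cost from $(\kappa+4)\delta$ to $4\delta$.

\emph{Step 3: the leader uses $y_\kappa$.}
A guard $a_{k,e}$ with $e\in R$ pays $b+(q+2)\delta$ on $e$ and less on $y_k$, so she uses $y_k$.
Hence every $y_k$ with $k<\kappa$ carries a guard.
A guard $a_{\kappa,e}$ has $e\notin R$, so she pays $2\delta$ on $e$.
By Step~2 she would pay at least $4\delta$ on $y_\kappa$, and thus $y_\kappa$ carries no guard.
The leader therefore pays $b+\kappa\delta$ on $y_\kappa$ and more on every other resource.

\emph{Step 4: the only loader on $e\in E_0$ is $a_{\kappa,e}$.}
By Steps~2 and~3, a loader $a_{k,e}$ with $k\ne\kappa$ pays $\delta$ on $y_k$.
She pays at least $2\delta$ on $e$, so she uses $y_k$.
The guards $a_{\kappa,e}$ use $e$ by Step~3.
Any other loader $a_{\kappa,e}$ meets no guard on $e$ and pays at most $b$ there, against more than $b$ on $y_\kappa$.
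So she also uses $e$.

Consequently, the price of $e$ for player $0$ is $p^\kappa_e$ for $e\notin D_\kappa$, and $b+(q+2)\delta$ for $e\in D_\kappa$.
By (T1), this contradicts \eqref{EQrobust}.
\end{proof}

\begin{remark}
\label{REMcont}
Theorem~\ref{THMconverse} fails without continuity.
Let $\cS$ be the family of Example~\ref{EXstar} with $r=2$.
For sorted $x$, let $g(x)=x_1$ if $x_2\le1$, and $g(x)=x_2$ otherwise.
Both positions are essential, so $(\cS,g)$ is inadmissible.
Nevertheless, a game of one such player and admissible opponents has a pure Nash equilibrium.

To see this, choose $\theta>1$ below all cost values that exceed $1$.
Only for the purpose of defining $\Phi$, add to the strategy $Z$ a private resource of constant cost $\theta$.
Minimize $\Phi$ over $\cS$ and the kernels of the opponents.
The opponents then use best responses by Lemma~\ref{LEMbest}.
Our player satisfies \eqref{EQminimal}, whose proof did not use equal sizes.
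If some strategy containing $a$ has both prices at most $1$, then \eqref{EQminimal} forces her to use $a$ and a cheapest other resource, so she pays the least of all her prices.
If only $Z$ has both prices at most $1$, then \eqref{EQminimal} with $t=\theta$ forces her to use $Z$.
In the remaining case every strategy costs its maximum price, which she minimizes by \eqref{EQminimal}.
In each case she uses a best response.
\end{remark}

\section{Conclusion}
\label{SECconcl}

For every continuous, symmetric, and nondecreasing aggregation function, we have determined the strategy spaces that preserve pure Nash equilibria in the presence of matroid players under set-functional costs.
The matroid property is forced exactly when both of the two largest costs matter, and weaker exchange conditions take its place otherwise.

Three questions are left open.
When the largest cost is inessential, our weighted counterexample uses a bottleneck player, and we do not know whether weighted singleton opponents alone suffice.
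For discontinuous aggregation functions, Remark~\ref{REMcont} shows that a characterization needs more information than the essential positions.
Finally, we have not addressed the corresponding classification for player-specific costs.

\end{document}
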